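# Faster Frequent Directions via Krylov Splitting and Multilevel Residual Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent Directions (FD) summarizes a row stream $A\in\mathbb R^{n\times d}$ in $O(d\ell)$ space with covariance error $\|A-A_k\|_F^2/(\ell-k)$. The known bound for its block Krylov variant needs a spectral gap and has an extra term that grows with the number of batches. This paper gives one-pass algorithms that have neither drawback and improve the best known running times. Each batch is split exactly into low-rank terms and a residual, and the residual is sketched separately. The randomized version reaches the accuracy of FD in $O(d\ell)$ space and, for polynomially bounded integer entries, in expected time $O(\mathrm{nnz}(A)k)+\widetilde O(d\ell^2)$. The best previous additive term was $\widetilde O(nk^3+d\ell^3)$. One deterministic version meets the FD bound for all $k$ simultaneously in time $\widetilde O(\mathrm{nnz}(A)\ell+d\ell^2)$. Another lowers the deterministic cost per nonzero entry from $O(\ell)$ to $\widetilde O(k+\ell^{0.82})$, with an overhead of $\mathrm{poly}(\ell)$ per row.

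**Index Terms:** Low-rank approximation, Frequent Directions, Block Krylov Iteration, sparse matrices, streaming algorithms.

## I. Introduction

Principal component analysis and many other low-rank methods depend on a data matrix $A\in\mathbb R^{n\times d}$ only through $A^TA$. When the rows arrive one at a time and cannot be stored, one therefore keeps a short matrix $B$ for which the covariance error $\|A^TA-B^TB\|_2$ is small.

Write $\tau_k(A)=\|A-A_k\|_F^2$. Frequent Directions [2], [3] produces such a sketch in $O(d\ell)$ space, with

$$\|A^TA-B^TB\|_2\le \frac{\tau_k(A)}{\ell-k}\qquad(0\le k<\ell).\tag{1}$$

This tradeoff between space and error is essentially optimal. The running time $O(nd\ell)$, however, ignores sparsity and grows with the requested accuracy.

Wang, Yi, Liao and Wang [1] accelerate FD by cutting $A$ into $s$ batches and compressing each with Block Krylov Iteration. Under a singular value gap assumption, their main theorem shows that the resulting algorithm r-BKIFD satisfies, with high probability,

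$$\|A^TA-B^TB\|_2\le \widetilde O\big(s(1+\delta)\big)\,\sigma_{\ell+1}^2(A)+\frac{\tau_k(A)}{\ell-k}.\tag{2}$$

More iterations reduce $\delta$, but the first coefficient never falls below $s$. The fastest space-optimal method we know of is Huang's [6]. It is randomized and takes $\widetilde O(\mathrm{nnz}(A)k+nk^3+d\ell^3)$ time for a prescribed $k$.

We propose Split Krylov Frequent Directions (SKFD), which uses a narrow Krylov block and then sketches what the block has missed. Our contributions are as follows.

1. With no gap assumption, each of three variants returns $\ell-1$ rows satisfying
$$\|A^TA-B^TB\|_2\le\sigma_\ell^2(A)+\frac{\tau_k(A)}{\ell}.\tag{3}$$
This is at most twice the bound (1), and it implies (1) when the algorithm is run with size $2\ell$.
2. The randomized variant has additive cost $\widetilde O(d\ell^2)$ in place of $\widetilde O(nk^3+d\ell^3)$ (Theorem 1). Up to logarithms, its total cost is that of multiplying $A$ by $k$ vectors and taking one SVD of the output.
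3. The other two variants are deterministic. One attains (1) itself, with no $n\ell^2$ term in its running time (Theorem 2). The other is, to our knowledge, the first deterministic sketch of this accuracy for sparse matrices that spends $o(\ell)$ operations per nonzero when $k\ll\ell$ (Theorem 3).

**Notations.** The $i$-th singular value of $X$ is $\sigma_i(X)$, taken to be zero beyond the rank. The orthogonal projector onto the column space of $Y$ is $\Pi_Y$, and $[X;Y]$ denotes vertical stacking. The symbol $\widetilde O$ hides logarithmic factors. We assume $2\le\ell\le d$ and $1\le k\le\ell$. Rows are nonzero and arrive as lists of their nonzero entries. As usual for FD, real arithmetic has unit cost and an $a\times b$ SVD costs $O(ab\min\{a,b\})$. Finally, $\omega\in[2,3]$ is any constant such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations, and

$$\beta=\frac{2(\omega-1)}{\omega+1}.$$

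## II. Related Work

### A. Randomized Sketching Techniques

Sparse embeddings give low-rank approximations in input-sparsity time [9], but their covariance error scales with the largest singular values. Gaussian range finders have errors controlled by the tail [7]. Applied to the one-pass Nyström sketch [8], those estimates give error $O(\tau_\ell(A)/\ell)$ with $O(\ell)$ rows in time $O(\mathrm{nnz}(A)\ell+d\ell^2)$. Thus the case $k=\Theta(\ell)$ of Theorem 1 is essentially known, and its new content concerns $k\ll\ell$.

Row sampling has a deterministic counterpart, due to Batson, Spielman and Srivastava [11] and extended to stable rank by Cohen, Nelson and Woodruff [10]. We apply the latter to small Gram matrices. Bhattacharjee et al. [12] derandomize entrywise sampling for bounded-entry matrices, with a different, additive guarantee.

### B. Frequent Directions

Algorithm 1 is the usual FD update, except that it outputs the part removed by shrinking.

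> **Algorithm 1: $\mathrm{FD}_t$, inserting a row $x$**
> 1. Append $x$ to the buffer $S$. Stop if $S$ has fewer than $2t$ rows.
> 2. Compute the singular values $\sigma_i$ and right singular vectors $v_i$ of $S$.
> 3. Replace $S$ by the rows $(\sigma_i^2-\sigma_{t+1}^2)^{1/2}v_i^T$, $i\le t$.
> 4. *Emit* the nonzero rows among $\min\{\sigma_i,\sigma_{t+1}\}v_i^T$, $i\le2t$.

An insertion costs $O(dt)$ amortized time. Liberty [2] observed that fast matrix multiplication speeds up this dense update.

For sparse input, Ghashami, Liberty and Phillips [4] gave the randomized algorithm SFD, which loses a constant factor in (1). Luo et al. [5] gave a deterministic sparse implementation of FD running in $O(\mathrm{nnz}(A)\ell+n\ell^2)$ time. Yin et al. [13] recently treated sliding windows and distributed streams.

The closest work is Huang's [6], from which we take the idea of removing a low-rank part and sampling the remainder. Huang also showed that a substantial improvement of the leading term $\mathrm{nnz}(A)k$ would yield faster matrix multiplication.

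### C. Block Krylov Iteration

Block Krylov Iteration approximates $X$ within the span of $X\Omega,(XX^T)X\Omega,\dots,(XX^T)^qX\Omega$. For Gaussian $\Omega$, Musco and Musco [14] proved gap-free relative spectral error bounds with logarithmically many steps. We use only the block $(XX^T)X\Omega$. Its error is controlled by the Frobenius tail, and the tails of the batches add up to at most the tail of $A$. This is why no factor $s$ appears in (3).

## III. The Proposed Algorithm

A batch is closed as soon as it contains at least $d\ell$ nonzeros, or when the stream ends. This gives $A=[A_{(1)};\dots;A_{(s)}]$. Each batch $X$ is split using a starting block $\Omega\in\mathbb R^{d\times3r}$.

> **Algorithm 2: Split$(X,\Omega)$**
> 1. Let $V$ be an orthonormal basis of the column space of $X^TX\Omega$.
> 2. Set $K=X^TXV$, $P=((V^TK)^\dagger)^{1/2}K^T$ and $N=P-(PV)V^T$.
> 3. Return $P$, $N$ and the residual $R=X(I-VV^T)$, stored implicitly as $(X,V)$.

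We will see that $X^TX=P^TP-N^TN+R^TR$. The matrices $P$ and $N$ have at most $3r$ rows and can go directly to FD. It remains to choose $\Omega$ and to sketch $R$.

The block $\Omega$ is either Gaussian or built by a merge tree, as in hierarchical SVD [15] and mergeable FD [3]. We run the tree on the *columns* of $X$ and store only coefficients, so the dense intermediate sketches are never formed.

> **Algorithm 3: TreeStart$(X,r)$**
> 1. Put $t=3r$. Divide the columns into groups of $t$, padding with zero columns, and build a balanced binary tree on the groups. Let $X_v$ consist of the columns below node $v$. At a leaf set $\Omega_v=I_t$.
> 2. At a node $v$ with children $v_1,v_2$, set $\Psi=\mathrm{diag}(\Omega_{v_1},\Omega_{v_2})$. Compute the eigenpairs $(\lambda_i,u_i)$ of $\Psi^TX_v^TX_v\Psi$ in decreasing order.
> 3. Set $\Omega_v=\Psi[\alpha_1u_1,\dots,\alpha_tu_t]$, where $\alpha_i=(1-\lambda_{t+1}/\lambda_i)^{1/2}$, or $\alpha_i=0$ if $\lambda_i=0$.
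> 4. Return the root matrix without its padding rows.

The randomized residual sketch is a chain of FD sketches whose sizes double up to a working width $w=\Theta(\ell)$. Each receives a sample of the rows emitted by its predecessor. A sketch of twice the size costs twice as much per row. However, the bound on the covariance it emits is halved, so half as many samples are needed afterwards. Every level therefore has the same cost. Geometrically varying buffer sizes also appear in the quantile sketch of [16].

> **Algorithm 4: Cascade**, with failure parameter $\eta$
>
> Put $H=\lceil\log_2(w/r)\rceil$, $t_h=2^hr$ and $L=5H\ln((4d+2H)/\eta)$. Initially $\mu=0$. Level $h\in\{1,\dots,H\}$ runs $\mathrm{FD}_{t_h}$ with buffer $S_h$.
>
> For each batch with $R\ne0$, add $\|R\|_F^2+\tau_r(XV)$ to $\mu$. Then call Offer$(x,0)$ on every nonzero row $x$ of $R$.
>
> Offer$(x,h)$:
> 1. If $h=H$, discard $x$ and stop.
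> 2. Set $\theta=\mu t_h/(Lw^2)$ and $p=\min\{1,\|x\|^2/\theta\}$.
> 3. With probability $p$, insert $x/\sqrt p$ at level $h+1$ and call Offer$(y,h+1)$ on every row $y$ this emits.
>
> The output is $S=[S_1;\dots;S_H]$.

The deterministic residual sketch follows the standard merge-and-reduce scheme; see [17] for its use with spectral row selection. It accesses a group of rows only through their Gram matrix, which we compute by the method of Yuster and Zwick [18].

> **Algorithm 5: Halving**
>
> Put $J=\lceil\log_2(2d\ell)\rceil$, $\epsilon=r/(Jw)$ and $m=\lceil c_1r/\epsilon^2\rceil$, with $c_1$ from Lemma 6. For each batch, start from the rows of $R$.
> 1. Repeat $J$ times: divide the current rows into groups of $2m$, the last possibly smaller. Replace each group $G$ having more than $m$ rows by the nonzero rows of $WG$ from Lemma 6.
> 2. Insert the remaining rows into one $\mathrm{FD}_w$ shared by all batches.
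>
> The output $S$ is the final buffer of this $\mathrm{FD}_w$.

> **Algorithm 6: SKFD**
> 1. For each batch, choose $\Omega$ and run Split.
> 2. Insert the rows of $P$ and $N$ into two copies of $\mathrm{FD}_w$, with buffers $S_+$ and $S_-$. Pass $R$ to the residual sketch $S$.
> 3. At the end, let $\widehat M=S_+^TS_+-S_-^TS_-+S^TS$, with eigenpairs $(\lambda_i,v_i)$ in decreasing order.
> 4. Return $B$ with rows $\max\{\lambda_i,0\}^{1/2}v_i^T$, $i\le\ell-1$.

We study three variants. Here $C$ is a sufficiently large absolute constant.

| Variant | Starting block | $r$ | $w$ | Residual |
|---|---|---|---|---|
| GA-SKFD | Gaussian | $\max\{k,\lceil8\ln(30/\eta)\rceil\}$ | $C\ell$ | Cascade |
| TR-SKFD | TreeStart | $\ell$ | $3\ell$ | Dropped: $S=S_-=0$ |
| TH-SKFD | TreeStart | $\max\{k,\lceil\ell^\beta\rceil\}$ | $16\ell$ | Halving |

## IV. Error Bounds

We begin with the lemmas shared by all variants. The lemmas and error bounds are proved in the Appendix, and the time and space bounds in Section IV-E.

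Call a positive semidefinite matrix $E$ *$t$-flat* if $t\|E\|_2\le\operatorname{tr}E$. The first lemma restates the standard FD analysis [3] in these terms.

**Lemma 1.**

(a) We have $\sum_b\tau_j(A_{(b)})\le\tau_j(A)$. If $Y^TY\preceq X^TX$, then $\tau_j(Y)\le\tau_j(X)$.

(b) Sums of $t$-flat matrices are $t$-flat. If $E$ is $t$-flat and $E\preceq X^TX$, then for $0\le j<t$,
$$\|E\|_2\le\frac{\tau_j(X)}{t-j},\qquad \operatorname{tr}E\le\frac{t\,\tau_j(X)}{t-j}.$$

(c) If $\mathrm{FD}_t$ has received $X$, holds $S$ and has emitted $D$, then $X^TX=S^TS+D^TD$ and $D^TD$ is $t$-flat.

**Lemma 2 (Exact splitting).** The output of Algorithm 2 satisfies
$$0\preceq X^TX-P^TP=R^TR-N^TN.$$
Moreover, $\|R\|\le\|(I-\Pi_{X\Omega})X\|$ in both the spectral and Frobenius norms.

**Lemma 3 (Starting blocks).** Let $R_{(b)}$ be the residual of batch $b$.

(a) There is an absolute constant $c_0\ge1$ such that, for Gaussian starting blocks and $r\ge8$, with probability at least $1-15e^{-r/8}$,
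$$\sum_b\max\{\|R_{(b)}\|_F^2,\ r\|R_{(b)}\|_2^2\}\le c_0\tau_r(A).$$

(b) With TreeStart, every batch satisfies
$$\|R_{(b)}\|_2^2\le\frac{\tau_r(A_{(b)})}{2r},\qquad\|R_{(b)}\|_F^2\le\tfrac32\tau_r(A_{(b)}).$$

In statements about the whole stream, $P$, $N$ and $R$ denote the stacks of the corresponding batch matrices.

**Lemma 4 (Assembly).** For GA-SKFD and TH-SKFD, $\|A^TA-B^TB\|_2\le\sigma_\ell^2(A)+2\Delta$, where
$$\Delta=\frac{\tau_r(A)}{w-r}+\frac{\|R\|_F^2}{w}+\|R^TR-S^TS\|_2.$$

### A. Error Bounds for GA-SKFD

Let $X$ be the first batch of rank greater than $3r$, and put $\kappa=\|A\|_F^2/\tau_r(X)$. If there is no such batch, put $\kappa=1$. The algorithm does not need to know $\kappa$, which affects only the running time.

**Theorem 1 (Covariance error of GA-SKFD).** *Fix $A\in\mathbb R^{n\times d}$ and $\eta\in[e^{-\ell},1/2]$. With probability at least $1-\eta$, the output $B\in\mathbb R^{(\ell-1)\times d}$ of GA-SKFD satisfies*
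$$\|A^TA-B^TB\|_2\le\sigma_\ell^2(A)+\frac{\tau_k(A)}{\ell}.$$
*The algorithm makes one pass, uses $O(d\ell)$ space, and has expected running time*
$$O\Big(\mathrm{nnz}(A)\big(k+\log\tfrac1\eta\big)+d\ell^2\log^2\tfrac{2\ell}{k}\,\log\tfrac d\eta\,\log(2\kappa)\Big).$$
*If $A$ has integer entries, then $\kappa\le\|A\|_F^4$.*

Let $\pi_B^k(A)$ be the projection of the rows of $A$ onto the top $k$ right singular vectors of $B$. The following known lemma converts covariance error into projection error.

**Lemma 5 ([3], [6]).** We have $\|A-\pi_B^k(A)\|_F^2\le\tau_k(A)+2k\|A^TA-B^TB\|_2$. If $B^TB\preceq A^TA$, the factor $2k$ can be replaced by $k$.

Since $\sigma_\ell^2(A)\le\tau_k(A)/(\ell-k)$, we obtain the next statement.

**Corollary 1.** *For $k<\ell$, with probability at least $1-\eta$, GA-SKFD satisfies*
$$\|A-\pi_B^k(A)\|_F^2\le\Big(1+\frac{4k}{\ell-k}\Big)\tau_k(A).$$

### B. Error Bounds for TR-SKFD and TH-SKFD

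**Theorem 2 (Covariance error of TR-SKFD).** *For every $A$, the output of TR-SKFD satisfies $B^TB\preceq A^TA$ and, for all $0\le j<\ell$,*
$$\|A^TA-B^TB\|_2\le\sigma_\ell^2(A)+\frac{\tau_\ell(A)}\ell\le\frac{\tau_j(A)}{\ell-j}.$$
*The algorithm is deterministic, makes one pass, uses $O(d\ell)$ space, and runs in time*
$$O\big((\mathrm{nnz}(A)\ell+d\ell^2)\log(2d/\ell)\big).$$

**Theorem 3 (Covariance error of TH-SKFD).** *For every $A$, the output of TH-SKFD satisfies (3). The algorithm is deterministic, makes one pass, uses $O(d\ell)+(\ell\log d)^{O(1)}$ space, and runs in time*
$$\widetilde O\big(\mathrm{nnz}(A)(k+\ell^\beta)+d\ell^2+n\ell^{O(1)}\big).$$

Strassen's algorithm already gives $\beta<0.95$. The bound of [19] allows $\omega=2.372$ and hence $\beta<0.82$. The recent bound of $9/4$ on the matrix multiplication exponent [20] allows $\beta<0.77$.

Lemma 5 again gives the projection errors.

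**Corollary 2.** *For $k<\ell$, the error $\|A-\pi_B^k(A)\|_F^2$ is at most $(1+\frac{k}{\ell-k})\tau_k(A)$ for TR-SKFD and at most $(1+\frac{4k}{\ell-k})\tau_k(A)$ for TH-SKFD. In particular, for $\varepsilon\in(0,1)$ and $d\ge k+4k/\varepsilon$, a $(1+\varepsilon)$-optimal rank-$k$ projection can be found deterministically, in one pass, in time*
$$\widetilde O\big(\mathrm{nnz}(A)(k+(k/\varepsilon)^\beta)+(n+d)(k/\varepsilon)^{O(1)}\big).$$

### C. Comparison of the Three Variants

GA-SKFD has the smallest running time up to logarithms, but it needs a target rank and can fail with probability $\eta$. TR-SKFD serves all ranks at once and always succeeds. Neither uses fast matrix multiplication.

TH-SKFD is an asymptotic result. Its last time term is dominated once the average row has $\ell^{c}$ nonzeros, and its space is $O(d\ell)$ once $d\ge\ell^{c}$, for a sufficiently large constant $c$.

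### D. Comparison with Existing Algorithms

**Table I.** One-pass sketches with $O(\ell)$ rows. Logarithmic factors in the running times are omitted.

| Algorithm | Deterministic | Error | Time |
|---|---|---|---|
| FD [2], [3] | Yes | (1) | $nd\ell$, or $nd\ell^{\omega-2}+n\ell^2$ |
| r-BKIFD [1] | No | (2), assuming a gap | Includes $n\ell^2q^2$ for $q$ iterations |
| SFD [4] | No | $\tau_k(A)/(\frac6{41}\ell-k)$ | $\mathrm{nnz}(A)\ell+n\ell^2$ |
| Luo et al. [5] | Yes | (1) | $\mathrm{nnz}(A)\ell+n\ell^2$ |
| Nyström [7], [8] | No | $O(\tau_\ell(A)/\ell)$ | $\mathrm{nnz}(A)\ell+d\ell^2$ |
| Huang, dense [6] | No | $O(\tau_k(A)/\ell)$ | $ndk+d\ell^3$ |
| Huang, sparse [6] | No | $O(\tau_k(A)/\ell)$ | $\mathrm{nnz}(A)k+nk^3+d\ell^3$ |
| **GA-SKFD** | No | (3) | $\mathrm{nnz}(A)k+d\ell^2$ |
| **TR-SKFD** | Yes | (1) | $\mathrm{nnz}(A)\ell+d\ell^2$ |
| **TH-SKFD** | Yes | (3) | $\mathrm{nnz}(A)(k+\ell^\beta)+d\ell^2+n\ell^{O(1)}$ |

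Compared with (2), Theorem 2 removes the whole first term, the gap assumption and the failure probability, with the same number of output rows.

To see the gain in Theorem 1, take a dense matrix with $n=\ell^2\le d$ and constant $k$. With classical multiplication, the time bounds in the table that come from [2]–[8] are all of order $d\ell^3$. Ours is $\widetilde O(d\ell^2)$, which is nearly linear in the input size.

Among deterministic methods, TR-SKFD improves on [5] for tall matrices with very sparse rows, by a factor of up to about $\ell/\log d$. On rows with at least $\ell$ nonzeros it is slower than [5] by a logarithm. TH-SKFD improves on [5] by a power of $\ell$ when the rows have many nonzeros and $k\le\ell^{1-\Omega(1)}$. For fully dense input, FD with fast multiplication remains the faster deterministic method.

### E. Complexity Analysis

**Shared steps.** Every batch has fewer than $2d\ell$ nonzeros, and
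$$s\,d\ell\le\mathrm{nnz}(A)+d\ell.\tag{4}$$
If $\Psi$ has $O(r)$ columns, the product $X^TX\Psi=\sum_xx^T(x\Psi)$ can be accumulated over the rows $x$ of $X$. This takes $O((\mathrm{nnz}(X)+d)r)$ time and $O(dr)$ extra space. Hence Split costs $O(\mathrm{nnz}(X)r+dr^2)$.

Inserting $P$ and $N$ costs $O(rd\ell)$ amortized time per batch. The final eigendecomposition is done in an orthonormal basis of the $O(\ell)$ stored rows and costs $O(d\ell^2)$. Since $r=O(\ell)$, (4) shows that the shared steps take $O(\mathrm{nnz}(A)r+d\ell^2)$ time and $O(d\ell)$ space.

**TreeStart.** Process the tree level by level. Keep the nonzeros of each $X_v$ sorted by row, merging the lists of its children. A node with $d_v$ columns then costs $O(\mathrm{nnz}(X_v)r+d_vr^2)$. One level costs $O(\mathrm{nnz}(X)r+dr^2)$ and occupies $O(d\ell)$ space. There are $O(\log(2d/r))$ levels. With (4), this gives the time and space bounds of Theorem 2.

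**Cascade.** The residual of a row $x$ has squared norm $\|x\|^2-\|xV\|^2$, computable in $O(\mathrm{nnz}(x)r)$ time. The residual row is formed, at cost $O(dr)$, only if it is sampled. The number $\tau_r(XV)$ is read from the eigenvalues of $V^TK$. The buffers and pending emitted rows occupy $O(d\sum_ht_h)=O(d\ell)$ space.

Condition on the starting blocks. Let $\mu_1\le\dots\le\mu_f$ be the values of $\mu$ during the batches with nonzero residual. Let $a_{h,b}$ be the expected sum of $\|x\|^2$ over all calls Offer$(x,h)$ in the first $b$ of these batches. Sampling preserves squared norms in expectation, and FD emits no more than it receives. Therefore $a_{h,b}\le a_{0,b}\le\mu_b$. Summing by parts, the expected number of insertions at level $h+1$ is at most

$$\frac{Lw^2}{t_h}\sum_{b=1}^f\frac{a_{h,b}-a_{h,b-1}}{\mu_b}\le\frac{Lw^2}{t_h}\Big(1+\sum_{b<f}\Big(1-\frac{\mu_b}{\mu_{b+1}}\Big)\Big)\le\frac{Lw^2}{t_h}\Big(1+\ln\frac{\mu_f}{\mu_1}\Big).$$

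Almost surely, a batch $X$ has nonzero residual exactly when its rank exceeds $3r$. Its contribution to $\mu$ is $\|X\|_F^2-\sum_{i\le r}\sigma_i^2(XV)$, which lies between $\tau_r(X)$ and $\|X\|_F^2$. Thus $\mu_f/\mu_1\le\kappa$. An insertion at level $h+1$ costs $O(dt_h)$ amortized, so all levels together cost $O(dw^2HL\log(2\kappa))$ in expectation. Since $H=O(\log(2\ell/k))$ and $L=O(H\log(d/\eta))$, this gives the time in Theorem 1.

For integer entries we argue as in [22]. If $X$ has rank $\varrho>3r$, the product of the nonzero eigenvalues of $X^TX$ is a positive integer. Hence $\sigma_1^{2r}\sigma_{r+1}^{2(\varrho-r)}\ge1$. As $\sigma_1\ge1$, we get $\tau_r(X)\ge\sigma_{r+1}^2\ge\sigma_1^{-2}\ge\|A\|_F^{-2}$, and so $\kappa\le\|A\|_F^4$.

**Halving.** A group is stored as a set $I$ of row indices and a diagonal weight matrix $D$. Its Gram matrix is
$$D\big(X_IX_I^T-(X_IV)(X_IV)^T\big)D.$$
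Let $z=\mathrm{nnz}(X_I)$ and $\gamma=m^{(\omega-1)/2}$. Following [18], sort the entries by column and compute $X_IX_I^T$ in two parts.

- Columns with at most $\gamma$ nonzeros are handled by outer products, at total cost $O(z\gamma)$.
- The other columns number at most $z/\gamma$. They are multiplied densely in blocks of $m$, at cost $O((z/(\gamma m)+1)m^\omega)=O(z\gamma+m^\omega)$.

Including Lemma 6, a group therefore costs $\widetilde O(z(r+\gamma))+m^{O(1)}$ time and $m^{O(1)}$ additional space. Now $m=O(J^2\ell^2/r)=\widetilde O(\ell^{2-\beta})$ and $(2-\beta)(\omega-1)/2=\beta$, so $\gamma=\widetilde O(\ell^\beta)$. The groups in a round are disjoint. Hence all rounds of all batches cost $\widetilde O(\mathrm{nnz}(A)r+n\ell^{O(1)})$.

For $j\ge1$, a round turns at most $2^jm$ rows into at most $2^{j-1}m$. Thus at most $m$ rows survive per batch. We form and insert them in $\widetilde O(\ell/r)$ blocks of at most $w$ rows. With fast multiplication, forming a block costs $O(d\ell^{\omega-1})$. A shrink computed from the Gram matrix of the buffer costs $O(d\ell^{\omega-1}+\ell^3)$.

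There are at most $n/w$ such shrinks, so the $\ell^3$ terms total $O(n\ell^2)$. By (4), the other terms total $\widetilde O((\mathrm{nnz}(A)+d\ell)\ell^{\omega-1-\beta})$, and $\omega-1-\beta\le\beta$ because $\omega\le3$. Adding TreeStart and the shared steps gives the time and space bounds of Theorem 3.

## V. Conclusion

Splitting each batch exactly and sketching its residual removes the gap assumption and the dependence on the number of batches from block Krylov FD. It also lowers the best known randomized running time and gives faster deterministic sketches for sparse matrices.

Our results are in exact arithmetic, and we have not run experiments. We prove no lower bound for the term $d\ell^2$. It also remains open whether a deterministic algorithm can match the time in Theorem 1.

## Appendix: Proofs

*Proof of Lemma 1.* Part (a) follows from $\tau_j(X)=\min_\Pi\operatorname{tr}((I-\Pi)X^TX)$, where $\Pi$ ranges over orthogonal projectors of rank at most $j$.

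For (b), the trace is additive and the norm is subadditive, so flatness passes to sums. With $\Pi$ attaining the minimum above,
$$t\|E\|_2\le\operatorname{tr}E=\operatorname{tr}(\Pi E)+\operatorname{tr}((I-\Pi)E)\le j\|E\|_2+\tau_j(X).$$
Both bounds follow.

For (c), one shrink removes exactly the covariance of the emitted rows. Its eigenvalues are $\min\{\sigma_i^2,\sigma_{t+1}^2\}$, and the largest $t$ of them are equal. It is therefore $t$-flat, and we sum over shrinks. ∎

*Proof of Lemma 2.* Put $\Pi=\Pi_{XV}$. By construction, $P^TP=X^T\Pi X$ and $N^TN=R^T\Pi R$. Since $(I-\Pi)XV=0$, we have $(I-\Pi)X=(I-\Pi)R$. Hence
$$X^TX-P^TP=R^T(I-\Pi)R=R^TR-N^TN\succeq0.$$
The rows of $\Pi_{X\Omega}X$ lie in the row space of $\Omega^TX^TX$, which is that of $V^T$. Thus $R=(I-\Pi_{X\Omega})X(I-VV^T)$, which gives the norm bounds. ∎

*Proof of Lemma 3.* (a) We use [7, Theorems 10.7 and 10.8] with target rank $2r$ and oversampling $r$, padding $X$ with zero rows and columns if necessary. Since $\sigma_{2r+1}^2(X)\le\tau_r(X)/r$, they give an absolute constant $c\ge1$ with the following property. For all $u,v\ge1$,
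$$\max\{\|(I-\Pi_{X\Omega})X\|_F,\ \sqrt r\,\|(I-\Pi_{X\Omega})X\|_2\}\le cv\Big(1+\frac u{\sqrt r}\Big)\sqrt{\tau_r(X)},$$
except with probability at most $10v^{-r}+4e^{-u^2/2}$.

Let $\rho_b$ be the $b$-th summand in (a). Take $u=v\sqrt r$ and $y=v^4$, and note that $e^{v^2/2}\ge v$. By Lemma 2,
$$\mathbb P\big(\rho_b>4c^2y\,\tau_r(A_{(b)})\big)\le14y^{-r/4}\qquad(y\ge1).$$
Put $p=r/8\ge1$. Integrating the tail gives $\mathbb E\rho_b^p\le15\,(4c^2\tau_r(A_{(b)}))^p$. Minkowski's inequality and Lemma 1(a) then give
$$\mathbb E\Big(\sum_b\rho_b\Big)^p\le15\,(4c^2\tau_r(A))^p.$$
Markov's inequality proves (a) with $c_0=4ec^2$.

(b) Write $Y_v=X_v\Omega_v$. At an internal node let $F=X_v\Psi=[Y_{v_1},Y_{v_2}]$. The vectors $Fu_i$ are orthogonal with squared norms $\lambda_i$. So the nonzero eigenvalues of $FF^T-Y_vY_v^T$ are the nonzero numbers $\min\{\lambda_i,\lambda_{t+1}\}$, and this matrix is $3r$-flat.

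Summing over the tree shows that $E=XX^T-YY^T$ is $3r$-flat, where $Y=X\Omega$. Lemma 1(b), applied to $X^T$, gives $\|E\|_2\le\tau_r(X)/(2r)$ and $\operatorname{tr}E\le\frac32\tau_r(X)$. Finally,
$$(I-\Pi_Y)XX^T(I-\Pi_Y)=(I-\Pi_Y)E(I-\Pi_Y),$$
and Lemma 2 completes the proof. ∎

*Proof of Lemma 4.* Lemma 2 gives $A^TA=P^TP-N^TN+R^TR$, together with $P^TP\preceq A^TA$ and $\|N\|_F\le\|R\|_F$. By Lemma 1,
$$\|P^TP-S_+^TS_+\|_2\le\frac{\tau_r(A)}{w-r},\qquad\|N^TN-S_-^TS_-\|_2\le\frac{\|R\|_F^2}w.$$
Thus $\|A^TA-\widehat M\|_2\le\Delta$. By Weyl's inequality, every eigenvalue of $\widehat M$ omitted from $B^TB$ lies in $[-\Delta,\sigma_\ell^2(A)+\Delta]$. The triangle inequality finishes the proof. ∎

*Proof of Lemma 5.* Let $\Pi$ and $\Pi_*$ be the top-$k$ right singular projectors of $B$ and $A$, and put $E=A^TA-B^TB$. Since $\|B\Pi\|_F\ge\|B\Pi_*\|_F$,
$$\|A\Pi_*\|_F^2-\|A\Pi\|_F^2\le\operatorname{tr}(\Pi_*E)-\operatorname{tr}(\Pi E).$$
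The right side is at most $2k\|E\|_2$, and at most $k\|E\|_2$ if $E\succeq0$. ∎

For Theorem 1 we need the **matrix Freedman inequality** [21, Theorem 1.2]. Let $(Z_j)$ be a martingale of symmetric $d\times d$ matrices with $Z_0=0$ and increments of norm at most $a$. Let $Q_j=\sum_{i\le j}\mathbb E_{i-1}(Z_i-Z_{i-1})^2$ be its predictable variation. Then, for $u,v>0$,
$$\mathbb P\big(\exists j:\ \lambda_{\max}(Z_j)\ge u,\ \|Q_j\|_2\le v\big)\le d\exp\Big(-\frac{u^2/2}{v+au/3}\Big).\tag{5}$$

*Proof of Theorem 1.* Put $T=(c_0+1)\tau_r(A)$. Choose $C\ge10(c_0+1)$ large enough that $w\ge2r$; this is possible because $\eta\ge e^{-\ell}$. By Lemmas 3(a) and 1(a), and since $\tau_r(XV)\le\tau_r(X)$, with probability at least $1-\eta/2$ we have
$$\mu\le T\text{ throughout},\qquad\|R\|_F^2\le T,\qquad\|R\|_2^2\le T/r.\tag{6}$$
Fix starting blocks for which (6) holds. We claim that, with probability at least $1-\eta/2$,
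$$\|R^TR-S^TS\|_2\le3T/w.\tag{7}$$
This is trivial if $T=0$, so assume $T>0$.

*The martingales.* Number the coin tosses of Algorithm 4 chronologically. Their number is bounded, since a level emits at most twice as many rows as it receives. Suppose toss $i$ occurs in Offer$(x_i,h_i)$, with success probability $p_i$ and outcome $\zeta_i\in\{0,1\}$. The quantities $x_i,h_i,p_i$ are determined by the earlier tosses.

Put $\xi_i=\zeta_i/p_i-1$ and $\bar\theta_h=Tt_h/(Lw^2)$. If $p_i=1$, then $\xi_i=0$. Otherwise $\|x_i\|^2/p_i\le\bar\theta_{h_i}$. Since $t_{H-1}<w$, in both cases
$$\mathbb E_{i-1}\xi_i=0,\qquad|\xi_i|\,\|x_i\|^2\le\frac T{Lw},\qquad\mathbb E_{i-1}[\xi_i^2]\,\|x_i\|^2\le\bar\theta_{h_i}.\tag{8}$$
Define one matrix martingale and $H$ scalar martingales, all constant after the last toss:
$$Z_j=\sum_{i\le j}\xi_ix_i^Tx_i,\qquad z_{h,j}=\sum_{i\le j,\ h_i<h}\xi_i\|x_i\|^2\quad(1\le h\le H).$$

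*The emitted rows.* Consider the state after toss $j$ and the insertion it may cause. Let $D_0=R$, and let $D_h$ stack the rows emitted so far by level $h$. By Lemma 1(c),
$$S_h^TS_h+D_h^TD_h=\sum_{i\le j,\ h_i=h-1}(1+\xi_i)x_i^Tx_i.\tag{9}$$
Each $x_i$ in this sum is a row of $D_{h-1}$, and no row is offered twice. Taking traces and using induction on $h$ gives $\|D_h\|_F^2\le T+z_{h,j}$. Consequently, whenever all $z_{h,j}\le T$,
$$\|D_h\|_F^2\le2T,\qquad\|D_h\|_2^2\le2T/t_h\qquad(0\le h\le H).\tag{10}$$
The second bound follows from flatness for $h\ge1$ and from (6) for $h=0$.

*Concentration.* Let $j_*$ be the first index at which some $z_{h,j}$ exceeds $T$, or the last toss if there is none. Then (10) holds in the state after toss $j_*-1$. In that state, every row $x_i$ with $i\le j_*$ already belongs to $D_{h_i}$. By (8), the predictable variation of $Z$ at $j_*$ therefore has norm at most
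$$\sum_{h<H}\bar\theta_h\frac{2T}{t_h}=\frac{2HT^2}{Lw^2}.$$
Likewise, the predictable variation of each $z_h$ at $j_*$ is at most $2T\sum_{h<H}\bar\theta_h\le4T^2/(Lw)$, because $\sum_{h<H}t_h<2w$.

Apply (5) to $Z$, to $-Z$, and in dimension one to each $z_h$. This gives
$$\mathbb P(\|Z_{j_*}\|_2\ge T/w)\le2d\,e^{-L/(4H+2/3)},\qquad\mathbb P(z_{h,j_*}>T)\le e^{-3Lw/26}.$$
Since $H\ge1$ and $w\ge2$, these $H+1$ probabilities sum to at most $(2d+H)e^{-L/(5H)}=\eta/2$.

*The final error.* Outside these events, $j_*$ is the last toss and (10) holds in the final state. All rows of $D_0,\dots,D_{H-1}$ have then been offered. Summing (9) over $h$ yields
$$S^TS+D_H^TD_H=R^TR+Z_{j_*}.$$
As $t_H\ge w$, this proves (7).

Finally, $\tau_r(A)/(w-r)\le T/w$, so Lemma 4 applies with $\Delta\le5T/w$. Hence $2\Delta\le\tau_r(A)/\ell\le\tau_k(A)/\ell$. ∎

*Proof of Theorem 2.* Write
$$A^TA-B^TB=(A^TA-P^TP)+(P^TP-S_+^TS_+)+(S_+^TS_+-B^TB).$$
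All three terms are positive semidefinite. By Lemmas 2, 3(b) and 1(a), the first has norm at most $\tau_\ell(A)/(2\ell)$. By Lemma 1 with $t=3\ell$, so does the second. The third has norm $\sigma_\ell^2(S_+)\le\sigma_\ell^2(A)$. The last inequality of the theorem follows from $\tau_j(A)\ge(\ell-j)\sigma_\ell^2(A)+\tau_\ell(A)$. ∎

For Theorem 3 we use the **deterministic row selection theorem** of [10, Section 4]. Given a matrix $F$, a number $r\ge1$ and $\epsilon'\in(0,1/2)$, a deterministic polynomial-time algorithm finds a diagonal $W$ with $O(r/\epsilon'^2)$ nonzero entries such that
$$\|F^T(W^2-I)F\|_2\le\epsilon'\big(\|F\|_2^2+\|F\|_F^2/r\big).\tag{11}$$
We need a form whose errors add correctly over groups. Define
$$\Phi(G)=G^TG+\frac{\|G\|_F^2}{r}I,$$
which is additive under vertical stacking.

**Lemma 6.** There is an absolute constant $c_1\ge1$ with the following property. Let $\epsilon\in(0,1)$ and $m\ge c_1r/\epsilon^2$, and let $G$ have at most $2m$ rows. From $GG^T$ alone, one can deterministically find in $m^{O(1)}$ time a diagonal $W$ with at most $m$ nonzero entries such that
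$$-\epsilon\,\Phi(G)\preceq G^T(W^2-I)G\preceq\epsilon\,\Phi(G),\qquad\|WG\|_F^2\le(1+\epsilon)\|G\|_F^2.$$

*Proof.* If $G=0$, take $W=0$. Otherwise put $\Gamma=GG^T$, $\lambda=\operatorname{tr}\Gamma/r$ and $U=(\Gamma(\Gamma+\lambda I)^{-1})^{1/2}$. Let $g$ be the unit vector with $g_i=(\Gamma_{ii}/\operatorname{tr}\Gamma)^{1/2}$. The matrix $F=[U,g]$ satisfies $\|F\|_2^2\le2$ and $\|F\|_F^2\le r+1\le2r$.

Apply (11) with $\epsilon'=\epsilon/4$. The two diagonal blocks give
$$\|U(W^2-I)U\|_2\le\epsilon,\qquad|g^T(W^2-I)g|\le\epsilon.$$
The second inequality implies the Frobenius bound. For the other bound, note that $G\,\Phi(G)^{-1}G^T=U^2$. By polar decomposition, $G\,\Phi(G)^{-1/2}=UO$ for some $O$ with $\|O\|_2\le1$. Hence
$$\|\Phi(G)^{-1/2}G^T(W^2-I)G\,\Phi(G)^{-1/2}\|_2\le\epsilon.\qquad∎$$

*Proof of Theorem 3.* Fix a batch and put $\tau=\tau_r(A_{(b)})$. Let $G_j$ stack its weighted rows after $j$ rounds, so that $G_0=R_{(b)}$. Summing Lemma 6 over the groups of one round gives
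$$\pm(G_{j+1}^TG_{j+1}-G_j^TG_j)\preceq\epsilon\,\Phi(G_j),\qquad\|G_{j+1}\|_F^2\le(1+\epsilon)\|G_j\|_F^2.$$
Together these imply $\Phi(G_{j+1})\preceq(1+2\epsilon)\Phi(G_j)$.

We have $(1+2\epsilon)^J\le e^{2r/w}\le e^{1/8}<4/3$. Lemma 3(b) gives $\|\Phi(G_0)\|_2\le2\tau/r$ and $\|G_0\|_F^2\le\frac32\tau$. Therefore
$$\|G_J^TG_J-G_0^TG_0\|_2\le\epsilon J\cdot\frac43\cdot\frac{2\tau}r\le\frac{3\tau}w,\qquad\|G_J\|_F^2\le2\tau.$$

Now sum over batches using Lemma 1(a). The halving errors total at most $3\tau_r(A)/w$. By Lemma 1 with $j=0$, the shared $\mathrm{FD}_w$ adds at most $2\tau_r(A)/w$. Since $r\le\ell=w/16$, Lemma 4 applies with
$$\Delta\le\Big(\frac{16}{15}+\frac32+5\Big)\frac{\tau_r(A)}w\le\frac{\tau_r(A)}{2\ell}.$$
As $r\ge k$, this proves (3). ∎
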